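# A Two-Thirds Law for Lipschitz Functional Summaries of Persistence Diagrams in the Supremum Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional summaries turn persistence diagrams into functions that can be averaged and enclosed in bands. Berry, Chen, Cisewski-Kehe and Fasy developed such inference for bounded summaries whose functions share a Lipschitz constant $L$, and proposed generalized landscapes as a flexible example. We ask how faithfully such a summary can reproduce the bottleneck distance in the supremum norm, on diagrams with at most $N$ points in the unit square. First, we show that generalized landscapes have distortion at least $(N-2)/4$, even if all nonnegative kernels, bandwidths and layers are used together. The ordinary landscape already has distortion at most $8N$. We then optimize over all summaries that do not expand distances and take values in the $L$-Lipschitz functions on $[0,1]$. For $L\ge 10^9N^3$ and $\kappa=2+N/\log L$, the least distortion lies between $c\,\kappa^{2/3}$ and $C\,\kappa^{2/3}(\log\kappa)^{1/3}$, where $c$ and $C$ are absolute constants. For polynomial $L$ in this range, the best exponent of $N$ is therefore $2/3$, and no generalized landscape attains it. The upper bound is an existence result, with no claim of efficient computation.

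## 1 Introduction

A persistence diagram records the scales at which the topological features of a dataset appear and disappear. Diagrams are compared by the bottleneck distance, but they are hard to average, so statistical work usually begins by converting each diagram into a function. The persistence landscape is the best-known conversion (Bubenik 2015; Chazal et al. 2014). Berry et al. (2018) treat all such *functional summaries* together. Their limit theorems and bootstrap bands apply whenever the functions are uniformly bounded and share a Lipschitz constant. This leaves a great deal of freedom, and in this article we determine how much geometric accuracy that freedom can provide. Two examples motivate the question.

**Example: Tuning a Landscape.** The generalized landscapes of Berry et al. (2018) replace the triangles of the landscape by a kernel with a bandwidth. In their experiments, tuning the bandwidth improved classification and testing. One may hope that a good kernel, or many kernels together, would also keep distant diagrams farther apart than the landscape does.

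**Example: Reading a Band.** A prediction band is a set of functions, while the objects being predicted are diagrams. If the summaries of two diagrams lie in the same narrow band, how far apart can the diagrams be? For bands of constant width, the worst case is given exactly by the distortion of the summary in the supremum norm.

**Main Contributions.** We consider diagrams with at most $N$ points in the unit square, and summaries scaled so that they do not expand distances. First, every generalized landscape with a nonnegative kernel has distortion at least of order $N$, which the ordinary landscape already achieves. Second, every $L$-Lipschitz summary on $[0,1]$ with $L\ge10^9N^3$ has distortion at least of order $(N/\log L)^{2/3}$. This bound assumes nothing about how the summary is formed, and a version of it covers summaries with several layers or variables. Third, for the same range of $L$, we construct summaries that match the lower bound up to the cube root of a logarithm.

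## 2 Functional Summaries and Their Distortion

We fix notation, define the quantity to be optimized, and review what is known about it.

### 2.1 Persistence Diagrams

Let $\Omega=\{(b,d):0\le b<d\le1\}$. Distances in the plane are measured in the maximum norm. For $p=(b,d)$, put $x(p)=(b+d)/2$ and $y(p)=(d-b)/2$, so that $y(p)$ is the distance from $p$ to the diagonal. Let $\mathcal D_N$ be the set of multisets of at most $N$ points of $\Omega$. We write $\mathsf D+p$ for $\mathsf D$ with one more copy of $p$.

The cost of a partial matching between two diagrams is the largest of the numbers $|p-p'|$ over matched pairs and $y(p)$ over unmatched points. The *bottleneck distance* $W_\infty(\mathsf D,\mathsf D')$ is the least cost of a partial matching. It is at most $1/2$ on $\mathcal D_N$. Logarithms are natural, and $c,C$ denote positive absolute constants.

### 2.2 Measuring distortion

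A functional summary $\mathbb F$ assigns to each $\mathsf D\in\mathcal D_N$ a real function $\mathbb F(\mathsf D;\cdot)$ on an index set $\mathbb T$. It is *$L$-Lipschitz* if each of these functions is $L$-Lipschitz. It is *stable* if
$$\|\mathbb F(\mathsf D)-\mathbb F(\mathsf D')\|_\infty\le W_\infty(\mathsf D,\mathsf D')\qquad\text{for all }\mathsf D,\mathsf D'\in\mathcal D_N .$$
If this holds only up to a constant factor, we divide the summary by the best such factor, which also rescales $L$. The *distortion* of a stable summary is
$$\operatorname{dis}(\mathbb F)=\sup_{\mathsf D\ne\mathsf D'}\frac{W_\infty(\mathsf D,\mathsf D')}{\|\mathbb F(\mathsf D)-\mathbb F(\mathsf D')\|_\infty}\in[1,\infty].$$
Let $\operatorname{dis}^*(N,L)$ be the infimum of $\operatorname{dis}(\mathbb F)$ over all stable $L$-Lipschitz summaries on $\mathcal D_N$ with $\mathbb T=[0,1]$. The landscape belongs to this class when $L\ge N$, because its $N$ layers can be laid end to end and compressed into $[0,1]$.

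### 2.3 Review: Distortion of Summaries

#### 2.3.1 Hilbert space embeddings

Carrière and Bauer (2019) and Bubenik and Wagner (2020) found obstructions to embedding spaces of diagrams in Hilbert space. For diagrams with at most $N$ points, Bate and García Pulido (2022) gave a bi-Lipschitz Hilbert embedding with distortion polynomial in $N$. Mitra and Virk (2024) constructed landmark embeddings with explicit lower distortion functions, and Bagchi et al. (2026) used landmark embeddings for inference.

The Hilbert space obstructions do not carry over to the supremum norm. By the Banach–Mazur theorem, every separable metric space embeds isometrically in $C[0,1]$. A lower bound in our setting must therefore use the regularity of the functions.

#### 2.3.2 Landscapes and sorting

The closest work in the supremum norm is that of Ayhan and Needham (2025). They identify the landscape distance with the erosion distance, and show that it is not coarsely equivalent to the bottleneck distance when the number of points is unrestricted. Summaries that sort linear projections were studied in other norms by Carrière et al. (2017) and Dym et al. (2025). The latter place the best Euclidean distortion of such maps between the orders $\sqrt N$ and $N^2$.

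We know of no earlier polynomial lower bound on $\operatorname{dis}^*(N,L)$ that holds for every polynomial $L$, and of no earlier summary in this class with sublinear distortion.

## 3 Generalized Landscape Functions

Let $(\phi_\tau)$ be any family of functions $\Omega\to[0,\infty)$, each nondecreasing in $y(p)$ when $x(p)$ is fixed. The associated *ranked summary* is
$$\mathbb F(\mathsf D;k,\tau)=\operatorname*{kmax}_{p\in\mathsf D}\ \phi_\tau(p),\qquad k=1,\dots,N.$$
Here kmax is the $k$-th largest value, taken to be $0$ if $\mathsf D$ has fewer than $k$ points.

The landscape is the case $\phi_t(p)=(y(p)-|t-x(p)|)_+$. The generalized landscape with kernel $K\ge0$ and bandwidth $h$ is the case
$$\phi_t(p)=\frac{y(p)}{K(0)}\,K\!\left(\frac{t-x(p)}h\right)I\big(|t-x(p)|\le h\big).$$
The index $\tau$ may include $K$ and $h$. Hence any collection of generalized landscapes, each with its own positive scale factor, is a single ranked summary.

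**Proposition 1 (Ranked Summaries).** *Let $N\ge3$. Every stable ranked summary on $\mathcal D_N$ has distortion at least $(N-2)/4$, and one pair of diagrams witnesses this for all of them. The ordinary landscape, with all its layers, has distortion at most $8N$.*

All three propositions of this article are proved in Appendix A. The second assertion here is elementary and is included for comparison. Together, the two assertions show that no choice of kernels and bandwidths improves the order of the landscape's distortion.

## 4 Optimal Lipschitz Summaries

Summaries that are not ranked can do better. Our main result says by how much.

**Theorem 1 (Two-Thirds Law).** *Let $N\ge1$, $L\ge10^9N^3$ and $\kappa=2+N/\log L$. Then*
$$c\,\kappa^{2/3}\le\operatorname{dis}^*(N,L)\le C\,\kappa^{2/3}(\log\kappa)^{1/3}.$$

For $L=10^9N^3$ and $N\ge2$, the two bounds have orders $N^{2/3}(\log N)^{-2/3}$ and $N^{2/3}(\log N)^{-1/3}$. At the other extreme, bounded distortion requires $\log L$ to be at least of order $N$, and that order suffices. The theorem follows from Propositions 2 and 3.

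### 4.1 Lower Bound

The lower bound uses only a quantitative form of equicontinuity. Suppose that $\mathbb T$ has a subset $\mathbb T_0$ of at most $m$ points such that
$$\text{for each }t\in\mathbb T\text{ there is }t_0\in\mathbb T_0\text{ with }\sup_{\mathsf D\in\mathcal D_N}|\mathbb F(\mathsf D;t)-\mathbb F(\mathsf D;t_0)|\le N^{-2}.\tag{1}$$
For $k$ layers of functions on $[0,1]^a$ that are $L$-Lipschitz in the maximum norm, (1) holds with $m=k\lceil LN^2\rceil^a$. It also holds for any summary that is a vector with $m$ entries.

**Proposition 2 (Lower Bound).** *Every stable summary on $\mathcal D_N$ that satisfies (1) has*
$$\operatorname{dis}(\mathbb F)\ge\frac1{500}\left(\frac N{\log(3m)}\right)^{2/3}.$$

Thus, for fixed $\epsilon\in(0,2/3)$ and large $N$, a stable summary on $[0,1]$ with distortion $N^{2/3-\epsilon}$ needs $L\ge\exp(cN^{3\epsilon/2})$.

```
p2 *---+---+---+
   :   ^   ^   ^
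   :   +---+---+---* q2
   :               :
p1 *---+---+---+   :
       ^   ^   ^   :
       +---+---+---* q1
```

*Fig. 1. Two interlocking combs, with two rows of three rungs. The dotted spines carry closely spaced fixed points. For each rung, a train of points runs from the right spine, up that rung, to the left spine.*

The proof uses the diagrams in Fig. 1. Whatever the positions of the trains, a gap separates the points near one comb from the points near the other. Moving one extra point from the right spine to the left spine therefore changes the diagram substantially. However, advancing any single train by one step has almost the same effect as that move. In the bottleneck distance all trains can move at once for the price of one, so a stable coordinate must divide its sensitivity among them. We deduce that each coordinate detects the move for only an exponentially small fraction of the train positions.

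The use of many nearly equivalent loops is related to the quotient and flat torus obstructions of Khot and Naor (2006), and to the foam problem of Feige et al. (2007). Deriving exponential tails from a Poincaré-type inequality goes back to Gromov and Milman (1983). The exponent $2/3$ comes from the number of points needed to realize these loops in the plane.

### 4.2 Construction

**Proposition 3 (Upper Bound).** *Let $N,w\ge1$ be integers, let $L\ge10^4N^2e^{4w}$, and put $\kappa_w=2+N/w$. There is a stable $L$-Lipschitz summary on $\mathcal D_N$, consisting of functions $[0,1]\to[0,1]$, with*
$$\operatorname{dis}(\mathbb F)\le3300\,\kappa_w^{2/3}(1+\log\kappa_w)^{1/3}.$$

We use randomly shifted grids (cf. Hochbaum and Maass 1985), clustering by exponential shifts (Miller et al. 2013), and distances to random sets (Bourgain 1985; Matoušek 1996). The new step is to combine two kinds of partition. The plane is cut into blocks much larger than the desired accuracy, so that few points lie near a boundary. Within the blocks, we partition the space of diagrams instead of the plane.

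Set
$$\lambda=1+\log\kappa_w,\qquad s=\big\lceil(\kappa_w/\lambda)^{1/3}\big\rceil,\qquad\Delta=48s^2\lambda .$$
Since $\kappa_w\ge\lambda$, these satisfy
$$s\Delta\ge48\kappa_w,\qquad48\le\Delta\le192\,\kappa_w^{2/3}\lambda^{1/3}.\tag{2}$$
Fix a scale $r=2^{-j}$ with $j\ge1$. Let $\mathcal E\subset\mathcal D_N$ be the finite set of diagrams whose points lie in $(r/4)\mathbb Z^2$. A random function $f:\mathcal D_N\to[0,r]$ is generated as follows.

1. **Blocks.** Tile the plane by half-open squares of side $s\Delta r$, with a uniformly random shift. Let $\Gamma$ be the union of their boundaries. For a set $\mathcal A$ of blocks, let $\mathsf X|_{\mathcal A}$ be the part of the diagram $\mathsf X$ that lies in them. For one block $B$ we write $\mathsf X|_B$.

2. **Active blocks.** A point $p$ is *critical* if $y(p)>2r$ and $p$ is within $2r$ of $\Gamma$. Let $\mathcal A(\mathsf X)$ be the set of blocks within $2r$ of a critical point of $\mathsf X$.

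3. **Partitions.** For each finite set $\mathcal A$ of blocks, randomly partition $\{\mathsf X|_{\mathcal A}:\mathsf X\in\mathcal E\}$ into parts of diameter at most $4\Delta r$. Use Lemma 2 of the appendix, with $\delta=\Delta r$ and as few centers as possible. Let $\pi_{\mathcal A}(\mathsf X)$ be the part that contains $\mathsf X|_{\mathcal A}$.

4. **Labels.** Each $\mathsf X\in\mathcal E$ receives the *global label* $(\mathcal A(\mathsf X),\pi_{\mathcal A(\mathsf X)}(\mathsf X))$. It also receives a *local label* $(B,\pi_{\{B\}}(\mathsf X))$ for each block $B$ that contains a point $p\in\mathsf X$ with $y(p)>r$. A global label and a local label are always regarded as different.

5. **Selection.** Put $G=16Ne^{4w}$, and select each label independently with probability $1/(2G)$. Let $S\subset\mathcal E$ be the set of diagrams that have a selected label.

6. **Output.** For $\mathsf D\in\mathcal D_N$, put $f(\mathsf D)=\min\{r,W_\infty(\mathsf D,S)\}$, with $f\equiv r$ if $S$ is empty.

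The summary is a row of disjoint tents on $[0,1]$, whose heights are the values of suitable realizations of $f$ at all scales.

### 4.3 Confidence and Prediction Bands

For a function $g$ and a half-width $q>0$, consider the diagrams whose summaries lie in the band around $g$:
$$\mathcal R(g,q)=\{\mathsf D\in\mathcal D_N:\|\mathbb F(\mathsf D)-g\|_\infty\le q\}.$$
For every stable summary,
$$\sup_{g,\,q}\frac{\operatorname{diam}\mathcal R(g,q)}{2q}=\operatorname{dis}(\mathbb F).\tag{3}$$
The triangle inequality gives one direction. For the other, center the band at the midpoint of two summaries. Propositions 1 and 2 thus limit how well bands can locate diagrams in the worst case. The next corollary shows that the improved summary still admits narrow confidence bands.

**Corollary 1.** *Let $N\ge2$ and $L=10^9N^3$. There is a stable $L$-Lipschitz summary with values in $[0,1]$ such that $\operatorname{diam}\mathcal R(g,q)\le CN^{2/3}q$ for all $g$ and $q$. For $n$ independent diagrams from any distribution on $\mathcal D_N$ and any $\gamma\in(0,1)$, its sample mean $\widehat F$ and population mean $\bar F$ satisfy*
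$$P\left(\|\widehat F-\bar F\|_\infty\le\sqrt{\frac{\log(2Ln/\gamma)}{2n}}+\frac1n\right)\ge1-\gamma .$$

The first claim follows from (3) and Proposition 3 with $w=\lceil(\log L)/12\rceil$. For the second, apply Hoeffding's inequality at the midpoints of $Ln$ equal subintervals, and use that $\widehat F-\bar F$ is $2L$-Lipschitz.

## 5 Discussion

The Lipschitz assumption of Berry et al. (2018) has a definite geometric cost. When $L$ is polynomial in $N$, a stable summary must shrink some bottleneck distances by a factor of $N^{2/3-o(1)}$, and a cubic $L$ suffices to reach that exponent. Landscapes and their kernel generalizations cannot reach it. These are worst-case statements, so they are compatible with the good performance of generalized landscapes on particular datasets.

Three questions remain. The bounds in Theorem 1 differ by the factor $(\log\kappa)^{1/3}$, and we do not know which is sharp. We have not determined the optimal distortion for small $L$, such as $L$ of order $N$. Finally, our construction uses distances to very large sets of diagrams, and it would be useful to attain the same exponent with a summary computable in polynomial time.

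## Appendix A: Proofs

### Proof of Proposition 1

**Lower bound.** Let $q=(\frac14,\frac34)$, $p_-=(\frac38,\frac58)$ and $p_+=(\frac18,\frac78)$. These points have the same value of $x$, and $y(p_-)<y(q)<y(p_+)$. The polygonal path from $p_-$ through $(\frac18,\frac58)$ to $p_+$ has length $1/2$, and all its points are at distance $1/8$ from $q$.

Let $\mathsf E$ consist of $N-1$ equally spaced points on this path, including both ends. Their spacing along the path is $\omega=1/(2(N-2))$. Put $\mathsf D=\mathsf E+q$ and $\mathsf D'=\mathsf E+p_-$. Matching $q$ costs $1/8$ and leaving it unmatched costs $1/4$, so $W_\infty(\mathsf D,\mathsf D')\ge1/8$.

Fix $\tau$. Stability on one-point diagrams shows that $\phi_\tau$ is $1$-Lipschitz. Its values along $\mathsf E$ therefore change in steps of at most $\omega$. So the sorted values $v_1\ge\dots\ge v_{N-1}$ have consecutive gaps of at most $\omega$. By monotonicity, $\phi_\tau(p_-)\le\phi_\tau(q)\le\phi_\tau(p_+)$, and hence both $\phi_\tau(q)$ and $\phi_\tau(p_-)$ lie in $[v_{N-1},v_1]$.

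If any number in this interval is inserted into the list, the new $k$-th largest value lies in $[v_k,v_{k-1}]$, where $v_0=v_1$ and $v_N=v_{N-1}$. Thus $\|\mathbb F(\mathsf D)-\mathbb F(\mathsf D')\|_\infty\le\omega$, and the distortion is at least $1/(8\omega)=(N-2)/4$.

**Upper bound for the landscape.** The landscape is stable (Bubenik 2015). Suppose that the landscapes of $\mathsf D$ and $\mathsf D'$ differ by at most $\epsilon$. For $u<v$, let $\beta(u,v)$ count the points of $\mathsf D$ with $b\le u$ and $d\ge v$. Define $\beta'$ in the same way for $\mathsf D'$. We have $\beta(u,v)\ge k$ exactly when the $k$-th layer at $(u+v)/2$ is at least $(v-u)/2$. Consequently
$$\beta(u-\epsilon,v+\epsilon)\le\beta'(u,v),\qquad\beta'(u-\epsilon,v+\epsilon)\le\beta(u,v).$$

Let $U$ be the union of the closed intervals of radius $\epsilon$ around the at most $4N$ birth and death times of the two diagrams. Each component of $U$ has length at most $8N\epsilon$. If $u<v$ lie outside $U$, the shifts by $\epsilon$ change neither count, so $\beta(u,v)=\beta'(u,v)$.

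Given components $I<I'$, choose $u_1<I<u_2<v_1<I'<v_2$ in the gaps adjacent to them. The number of points of $\mathsf D$ in $I\times I'$ is
$$\beta(u_2,v_1)-\beta(u_1,v_1)-\beta(u_2,v_2)+\beta(u_1,v_2),$$
so $\mathsf D'$ has the same number there. Match the points within each such rectangle. Every remaining point has both coordinates in one component and is left unmatched. The cost is at most $8N\epsilon$. ∎

### Proof of Proposition 2

**Part 1: An inequality on the cube.** For $z\in[0,1]^\nu$, let $z^{i\to t}$ be $z$ with its $i$-th coordinate replaced by $t$.

**Lemma 1.** *Let $g_0,g_1:[0,1]^\nu\to\mathbb R$ be $1$-Lipschitz in the maximum norm. Suppose that $|g_0(z^{i\to1})-g_1(z^{i\to0})|\le\eta$ for all $i$ and $z$. Then, for uniform $z$ and every $a>0$,*
$$P\big(|g_0(z)-g_1(z)|>\eta+a\big)\le2e^{-\nu a/6}.$$

*Proof.* Put $u=(|g_0-g_1|-\eta)_+$, which is $2$-Lipschitz. By Rademacher's theorem, $\sum_i|\partial_ig_0|\le1$ and $\sum_i|\partial_iu|\le2$ almost everywhere.

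Fix a segment $\{z^{i\to t}:0\le t\le1\}$, and let $\underline u$ be the minimum of $u$ on it. The hypothesis gives
$$\underline u\le u(z^{i\to0})\le|g_0(z^{i\to0})-g_0(z^{i\to1})|\le\int_0^1|\partial_ig_0|\,dt .$$
For each integer $k\ge1$, it follows that $\underline u^k\le\int_0^1u^{k-1}|\partial_ig_0|\,dt$. Therefore
$$\int_0^1u^k\,dt\le\underline u^k+k\int_0^1u^{k-1}|\partial_iu|\,dt\le\int_0^1u^{k-1}\big(|\partial_ig_0|+k|\partial_iu|\big)\,dt .$$
Integrating over the other coordinates and summing over $i$ yields
$$\nu\,\mathbb Eu^k\le(1+2k)\,\mathbb Eu^{k-1}\le3k\,\mathbb Eu^{k-1}.$$
Hence $\mathbb Eu^k\le k!\,(3/\nu)^k$, and $\mathbb Ee^{\nu u/6}\le\sum_{k\ge0}2^{-k}=2$. Markov's inequality gives the claim. ∎

**Part 2: The diagrams.** Let $\ell=\lceil\log(3m)\rceil$, so that $\ell\le2\log(3m)$. If $N<7\ell$, the asserted bound is less than $1$ and there is nothing to prove. Otherwise put
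$$s=\big\lfloor(N/(7\ell))^{1/3}\big\rfloor\ge1,\qquad J=s\ell,\qquad\nu=sJ .$$
We first place points in $\mathbb R^2$ and then rescale them into $\Omega$.

For $1\le j\le J$, let $q_j=(s+1,2j)$ and $p_j=(0,2j+1)$. For $1\le i\le s$, let $\gamma_{ij}$ be the polygonal path
$$q_j\to(i,2j)\to(i,2j+1)\to p_j ,$$
parametrized by arc length on $[0,s+2]$. Its vertical segment is called a *rung*. For $z=(z_{ij})\in[0,1]^\nu$, let $\mathsf E(z)$ be the multiset consisting of:

- the *trains*, which are the points $\gamma_{ij}(l+z_{ij})$ for all $i,j$ and $l=0,\dots,s+1$;
- the *spines*, which are the points at spacing $s^{-2}$ along the segments $[p_1,p_J]$ and $[q_1,q_J]$, including their ends.

Put $\mathsf D_0(z)=\mathsf E(z)+q_1$ and $\mathsf D_1(z)=\mathsf E(z)+p_1$. The number of points in each is
$$Js(s+2)+2\big(2(J-1)s^2+1\big)+1\le7Js^2\le N.$$
All points lie in $[0,N]^2$. With $\theta=1/(4N)$, the map $(u,v)\mapsto(\theta u,\frac34+\theta v)$ sends them into $[0,\frac14]\times[\frac34,1]\subset\Omega$. We keep the same names for the resulting diagrams, and claim that for all $z,z',i,j$,
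$$W_\infty(\mathsf D_\sigma(z),\mathsf D_\sigma(z'))\le\theta\|z-z'\|_\infty\qquad(\sigma=0,1),\tag{4}$$
$$W_\infty\big(\mathsf D_0(z^{ij\to1}),\mathsf D_1(z^{ij\to0})\big)\le2\theta s^{-2},\tag{5}$$
$$W_\infty(\mathsf D_0(z),\mathsf D_1(z))\ge\theta/2.\tag{6}$$

For (4), move each train along its path.

For (5), advancing a train by a full step removes a point at $q_j$ and adds one at $p_j$. Thus
$$\mathsf E(z^{ij\to1})+q_j=\mathsf E(z^{ij\to0})+p_j .$$
An extra point at $q_1$ can be exchanged for an extra point at $q_j$ at cost at most $\theta s^{-2}$: shift it, and each spine point strictly between $q_1$ and $q_j$, by one position. The same holds for $p_1$ and $p_j$. The triangle inequality gives (5).

For (6), work before rescaling and consider the combs
$$P=[p_1,p_J]\cup\bigcup_j\big([0,s]\times\{2j+1\}\big),\qquad Q=[q_1,q_J]\cup\bigcup_j\big([1,s+1]\times\{2j\}\big).$$
They are at distance $1$ from each other. Every point of $\mathsf E(z)$ outside $P\cup Q$ lies in the interior of a rung. Each rung contains at most one such point, and distinct rungs are at distance at least $1$. A rung point $(i,2j+t)$ is at distance $t$ from $Q$ and $1-t$ from $P$.

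Color red the points on $P$ and the rung points with $t\ge1/2$. Color all other points of the two diagrams blue. Points of different colors are at distance at least $1/2$. Since $\mathsf D_1(z)$ has one more red point than $\mathsf D_0(z)$, every matching either pairs different colors or leaves a point unmatched. After rescaling, the first costs at least $\theta/2$ and the second at least $1/4$. This proves (6).

**Part 3: A pair that no coordinate separates.** For $t_0\in\mathbb T_0$, put $g_\sigma(z)=\theta^{-1}\mathbb F(\mathsf D_\sigma(z);t_0)$. By stability, (4) and (5), Lemma 1 applies with $\eta=2s^{-2}$. Take $a=6s^{-2}$, so that $\nu a/6=\ell$. Then
$$P\big(|g_0-g_1|>8s^{-2}\big)\le2e^{-\ell}\le\frac2{3m}.$$
By the union bound, some $z$ avoids this event for every $t_0\in\mathbb T_0$. For this $z$, condition (1) gives
$$\|\mathbb F(\mathsf D_0(z))-\mathbb F(\mathsf D_1(z))\|_\infty\le8\theta s^{-2}+2N^{-2}\le10\theta s^{-2},$$
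where we used $2N^{-2}=8\theta/N$ and $N\ge7s^2$. Together with (6), this yields
$$\operatorname{dis}(\mathbb F)\ge\frac{s^2}{20}\ge\frac1{80}\left(\frac N{14\log(3m)}\right)^{2/3}\ge\frac1{500}\left(\frac N{\log(3m)}\right)^{2/3}.\qquad∎$$

### Proof of Proposition 3

We use the notation of Section 4.2.

**Part 1: Random partitions.** The following is the exponential shift construction of Miller et al. (2013), with the estimate that we need.

**Lemma 2.** *Let $(\mathcal X,\varrho)$ be a finite metric space in which every point is within $\delta>0$ of one of at most $Z$ centers. There is a random partition of $\mathcal X$ into parts of diameter at most $4\delta$ such that every set of diameter at most $\rho$ meets at most $2(2Z)^{2\rho/\delta}$ parts in expectation.*

*Proof.* Call the centers $o_i$. Let $\xi_i$ be independent exponential variables of rate $\beta=\log(2Z)/\delta$. Assign $v\in\mathcal X$ to the almost surely unique $i$ that minimizes $\varrho(v,o_i)-\xi_i$. The event $\max_i\xi_i\le\delta$ has probability at least $1/2$. On this event each point is within $2\delta$ of its assigned center, so the parts have diameter at most $4\delta$.

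Let $U$ have diameter at most $\rho$, and fix $v_0\in U$. Put
$$\tau_i=\varrho(v_0,o_i)-\min_{i'\ne i}\big(\varrho(v_0,o_{i'})-\xi_{i'}\big),$$
which is independent of $\xi_i$. Almost surely, $v_0$ is assigned to $i$ exactly when $\xi_i\ge\tau_i$. If any point of $U$ is assigned to $i$, then $\xi_i\ge\tau_i-2\rho$. The expected number of parts meeting $U$ is therefore at most
$$\sum_iP(\xi_i\ge\tau_i-2\rho)\le e^{2\beta\rho}\sum_iP(\xi_i\ge\tau_i)=(2Z)^{2\rho/\delta}.$$
Conditioning on $\max_i\xi_i\le\delta$ at most doubles this expectation. ∎

For $\mathsf D\in\mathcal E$, let $\mathcal N(\mathsf D)=\{\mathsf X\in\mathcal E:W_\infty(\mathsf X,\mathsf D)\le r\}$. In Parts 2–4, fix $\mathsf D,\mathsf D'\in\mathcal E$ with
$$W_\infty(\mathsf D,\mathsf D')>(4\Delta+9)r.\tag{7}$$

**Part 2: A distinguishing label always exists.** We show that either $\mathsf D$ has a label held by no member of $\mathcal N(\mathsf D')$, or $\mathsf D'$ has a label held by no member of $\mathcal N(\mathsf D)$.

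First observe that
$$B\notin\mathcal A(\mathsf X)\ \text{ and }\ W_\infty(\mathsf X,\mathsf X')\le2r\quad\Longrightarrow\quad W_\infty(\mathsf X|_B,\mathsf X'|_B)\le4r.\tag{8}$$
To see this, take a matching of cost at most $2r$ and keep the pairs with both ends in $B$. Suppose that a pair $(p,p')$, with $p\in\mathsf X$, has exactly one end in $B$. Then $p$ is within $2r$ of both $\Gamma$ and $B$. Since $B\notin\mathcal A(\mathsf X)$, the point $p$ is not critical. Thus $y(p)\le2r$ and $y(p')\le4r$, and the end in $B$ can be left unmatched.

Now suppose that some $\mathsf Y\in\mathcal N(\mathsf D')$ has the same global label as $\mathsf D$, since otherwise we are done. Then $\mathcal A(\mathsf Y)=\mathcal A(\mathsf D)=:\mathcal A$ and $W_\infty(\mathsf D|_{\mathcal A},\mathsf Y|_{\mathcal A})\le4\Delta r$. On the other hand, (7) gives $W_\infty(\mathsf D,\mathsf Y)>(4\Delta+8)r$. Matchings on disjoint sets of blocks can be combined, so some block $B\notin\mathcal A$ satisfies
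$$W_\infty(\mathsf D|_B,\mathsf Y|_B)>(4\Delta+8)r .$$

Every $\mathsf X\in\mathcal N(\mathsf D)$ is within $2r$ of $\mathsf D$, and every $\mathsf X'\in\mathcal N(\mathsf D')$ is within $2r$ of $\mathsf Y$. Applying (8) twice gives $W_\infty(\mathsf X|_B,\mathsf X'|_B)>4\Delta r$. Hence $\pi_{\{B\}}(\mathsf X)\ne\pi_{\{B\}}(\mathsf X')$ for all such $\mathsf X$ and $\mathsf X'$.

In particular, $W_\infty(\mathsf D|_B,\mathsf D'|_B)>r$, so one of $\mathsf D,\mathsf D'$ has a point $p\in B$ with $y(p)>r$. The local label of that diagram at $B$ is the required label.

**Part 3: There are few nearby labels.** Call the grid *good* if at most $w$ points of $\mathsf D$ and $\mathsf D'$, counted with multiplicity, lie within $3r$ of $\Gamma$. A given point does so with probability at most $12/(s\Delta)$. By (2), the expected number of such points is at most $24N/(s\Delta)\le w/2$. So the grid is good with probability at least $1/2$.

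Fix a good grid. For each $\mathsf X\in\mathcal N(\mathsf D)$, fix a matching with $\mathsf D$ of cost at most $r$. We count the labels of these diagrams in three steps.

*Sets of blocks.* Each critical point of $\mathsf X$ is matched to a point of $\mathsf D$ within $3r$ of $\Gamma$. Each block of $\mathcal A(\mathsf X)$ is therefore within $3r$ of one of at most $w$ fixed points. Blocks have side greater than $6r$, so $\mathcal A(\mathsf X)$ is a subset of a fixed family of at most $4w$ blocks. Similarly, a block that carries a local label of $\mathsf X$ is within $r$ of a point of $\mathsf D$, and there are at most $4N$ such blocks. The first entry of a label thus has at most $16^w+4N$ possible values, each consisting of at most $4w$ blocks.

*Restrictions.* Fix one such set $\mathcal A$ of blocks. Let $\mathsf D_{\mathsf X}$ consist of the points of $\mathsf D$ matched to points of $\mathsf X|_{\mathcal A}$, together with the unmatched points of $\mathsf D|_{\mathcal A}$. Then $W_\infty(\mathsf X|_{\mathcal A},\mathsf D_{\mathsf X})\le r$. A point of $\mathsf D$ farther than $r$ from $\Gamma$ belongs to $\mathsf D_{\mathsf X}$ exactly when it lies in a block of $\mathcal A$. So $\mathsf D_{\mathsf X}$ has at most $2^w$ possible values. It follows that $\{\mathsf X|_{\mathcal A}:\mathsf X\in\mathcal N(\mathsf D)\}$ is a union of at most $2^w$ sets of diameter at most $2r$. These sets do not depend on the random partitions.

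*Parts.* Divide each block of $\mathcal A$ into $s^2$ cells of side $\Delta r$. There are at most $M=4ws^2$ cells. Diagrams with the same number of points in every cell are within $\Delta r$ of each other. Lemma 2 therefore applies with $Z=\binom{N+M}M$, and
$$\log(2Z)\le\log2+M\big(1+\log(1+N/M)\big)\le5ws^2\lambda .$$
Each set of diameter at most $2r$ meets at most $2(2Z)^{4/\Delta}\le2e^{w/2}$ parts in expectation.

Multiplying the three bounds, the expected number of labels held by members of $\mathcal N(\mathsf D)$ is at most
$$(16^w+4N)\cdot2^w\cdot2e^{w/2}\le4N(32\sqrt e)^w\le4Ne^{4w}=G/4 .$$
The same bound holds for $\mathsf D'$. Given a good grid, with probability at least $1/2$ the members of $\mathcal N(\mathsf D)\cup\mathcal N(\mathsf D')$ hold at most $G$ labels in total.

**Part 4: Separation at one scale.** Suppose that there are at most $G$ such labels. With probability at least $\frac1{2G}\cdot\frac12$, the label from Part 2 is the only one of them that is selected. In that case one of $\mathsf D,\mathsf D'$ lies in $S$, and the other is at distance greater than $r$ from $S$. Altogether,
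$$P\big(|f(\mathsf D)-f(\mathsf D')|=r\big)\ge\frac1{16G}.$$

Recall that $r=2^{-j}$. The set $\Omega$ contains fewer than $(4/r)^2$ points of $(r/4)\mathbb Z^2$. Hence $|\mathcal E|\le(4/r)^{2N}$, and $\mathcal E$ has at most $2^{12Nj}<e^{9Nj}$ pairs. Take
$$m_j=\lceil144\,GNj\rceil\le2400\,jN^2e^{4w}$$
independent copies of $f$. A given pair satisfying (7) is missed by all copies with probability at most $e^{-9Nj}$. We can therefore fix realizations $f_{j,1},\dots,f_{j,m_j}$ such that every such pair is separated by $r$ under one of them. Each $f_{j,i}$ is $1$-Lipschitz on all of $\mathcal D_N$.

Rounding births down and deaths up moves any diagram of $\mathcal D_N$ into $\mathcal E$ at cost at most $r/4$. Thus, for all $\mathsf D,\mathsf D'\in\mathcal D_N$,
$$W_\infty(\mathsf D,\mathsf D')>(4\Delta+10)2^{-j}\quad\Longrightarrow\quad\max_i|f_{j,i}(\mathsf D)-f_{j,i}(\mathsf D')|\ge2^{-j-1}.\tag{9}$$

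**Part 5: Assembling the scales.** Assign to each pair $(j,i)$ an interval of length $2^{1-j}/L$. The total length is
$$\frac2L\sum_{j\ge1}m_j2^{-j}\le\frac{9600\,N^2e^{4w}}L\le1,$$
so these intervals fit in $[0,1]$ with disjoint interiors. Let $\psi_{j,i}$ be the symmetric tent of height $1$ on the interval assigned to $(j,i)$, and define
$$\mathbb F(\mathsf D;t)=\sum_{j,i}f_{j,i}(\mathsf D)\,\psi_{j,i}(t).$$
Since $0\le f_{j,i}\le2^{-j}$, each term is $L$-Lipschitz in $t$. The sum equals the supremum of its terms, so it is also $L$-Lipschitz, and its values lie in $[0,1]$. Moreover,
$$\|\mathbb F(\mathsf D)-\mathbb F(\mathsf D')\|_\infty=\sup_{j,i}|f_{j,i}(\mathsf D)-f_{j,i}(\mathsf D')|,$$
which shows that $\mathbb F$ is stable.

Let $\delta=W_\infty(\mathsf D,\mathsf D')\in(0,\frac12]$, and choose the least $j\ge1$ with $(4\Delta+10)2^{-j}<\delta$. Then $j\ge2$, and minimality gives $2^{-j}\ge\delta/(8\Delta+20)$. By (9) and (2),
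$$\operatorname{dis}(\mathbb F)\le16\Delta+40\le17\Delta\le3300\,\kappa_w^{2/3}\lambda^{1/3}.\qquad∎$$

### Proof of Theorem 1

An $L$-Lipschitz summary on $[0,1]$ satisfies (1) with $m=\lceil LN^2\rceil$, and $3m\le L^2$ because $L\ge10^9N^3$. Proposition 2 and the trivial bound $\operatorname{dis}(\mathbb F)\ge1$ give
$$\operatorname{dis}^*(N,L)\ge\max\left\{1,\ \frac1{500}\Big(\frac N{2\log L}\Big)^{2/3}\right\}\ge c\,\kappa^{2/3}.$$

For the upper bound, take $w=\lceil(\log L)/12\rceil$. Then
$$10^4N^2e^{4w}\le10^6N^2L^{1/3}\le L,$$
so Proposition 3 applies. Since $\kappa_w\le12\kappa$ and $\kappa\ge2$, it gives $\operatorname{dis}^*(N,L)\le C\kappa^{2/3}(\log\kappa)^{1/3}$. ∎
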